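# A SHORT PROOF OF THE SEPARATION THEOREM FOR SUBTOUR ELIMINATION AND PRECEDENCE FORCING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascheuer, Escudero, Grötschel, and Stoer showed that, for any nonnegative rational point, the subtour elimination constraints of the sequential ordering problem can be separated with one max-flow computation per node, and the precedence forcing constraints with one per precedence. This paper derives both statements from one observation: a directed path with at most two arcs cannot leave a node set twice. The proof of these statements needs no degree identity, symmetrization, large capacities, or shrinking. It yields most violated constraints, with the same number of max-flow computations on networks with the same number of nodes.

**Key words.** sequential ordering problem, subtour elimination constraints, precedence constraints, separation algorithm, minimum cut

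**AMS subject classifications.** 90C10, 90C35

## 1. Introduction and problem definition

An instance of the *sequential ordering problem* consists of a digraph $D=(V,A)$ with arc costs and a set $R$ of ordered pairs of distinct nodes, called *precedences*. One asks for a cheapest Hamiltonian path that visits $i$ before $j$ whenever $(i,j)\in R$.

The cutting plane method of Ascheuer, Escudero, Grötschel, and Stoer [2] uses two exponentially large classes of inequalities, the *subtour elimination constraints* (SECs) and the *precedence forcing constraints* (PFCs). The *separation problem* for such a class is to find a member violated by a given point, or to report that there is none. The main theoretical result of [2, § 3] (see also [1]) reduces both separation problems to max-flow computations. It assumes only that the point is nonnegative, and so it does not follow from the usual cut formulation of the traveling salesman problem.

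For the SECs this is the separation problem of the forest polytope, which Picard and Queyranne [13] and Padberg and Wolsey [12] had reduced to minimum cuts. The PFCs are reduced in [2] to SECs of a shrunk digraph. We go the other way, reading an SEC as a PFC whose two distinguished nodes coincide. We then build a network in which each arc of $D$ can be checked separately.

In § 2 we fix notation and state the theorem. It is proved in § 3. In § 4 we compare the proof with earlier ones and credit its ingredients.

## 2. The inequalities

Let $D=(V,A)$ have $n\ge 2$ nodes and no loops or parallel arcs. For $F\subseteq A$ write $x(F)=\sum_{a\in F}x_a$. For $W\subseteq V$, let $A(W)$ be the set of arcs with both ends in $W$. For $i,j\notin W$, let $(j:W)$ be the set of arcs from $j$ into $W$, and $(W:i)$ the set of arcs from $W$ to $i$. In any digraph, $\delta^+(X)$ denotes the set of arcs leaving the node set $X$.

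The SECs are

$$x(A(S))\le |S|-1\qquad\text{for all } S\subseteq V,\ |S|\ge 2, \tag{2.1}$$

and the PFCs of a pair $(i,j)\in R$ are

$$x((j:W))+x(A(W))+x((W:i))\le |W|\qquad\text{for all }\emptyset\ne W\subseteq V\setminus\{i,j\}. \tag{2.2}$$

The *violation* of an inequality at a point $z$ is its left side at $z$ minus its right side. To *separate* a class will mean to find a member of maximum violation if some violation is positive, and otherwise to report that $z$ satisfies the whole class.

**THEOREM 2.3** ([2]). *Let $z\in\mathbb Q^A$ with $z\ge 0$.*

(a) *The SECs can be separated by $n$ max-flow computations in networks with $n+1$ nodes.*

(b) *The PFCs of a pair $(i,j)\in R$ can be separated by one max-flow computation in a network with $n$ nodes. Thus $|R|$ computations suffice for all PFCs.*

*In particular, both classes can be separated in polynomial time.*

We use one external fact, the subroutine named in the theorem. In a network with $p$ nodes and nonnegative rational capacities $c$, a max-flow computation finds a node set $X$ with $s\in X$ and $t\notin X$ that minimizes $c(\delta^+(X))$. This takes polynomial time and $O(p^3)$ arithmetic operations [7].

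## 3. Separation algorithms

Fix $i,j\in V$, where $i=j$ is allowed. Put $U:=V\setminus\{i,j\}$ and

$$F(W):=(j:W)\cup A(W)\cup (W:i)\qquad\text{for } W\subseteq U.$$

Consider the inequalities

$$x(F(W))\le |W|\qquad\text{for all }\emptyset\neq W\subseteq U. \tag{3.1}$$

For $(i,j)\in R$ these are the PFCs of that pair. For $i=j$ we have $F(W)=A(W\cup\{i\})$, so they are the SECs of the sets containing $i$.

**(3.2) Separation Algorithm for the Inequalities (3.1).**

**Input.** A point $z\in\mathbb Q^A$, $z\ge 0$, and nodes $i,j$.

**Output.** A most violated inequality (3.1), or the answer that none is violated.

1. Take the nodes of $U$, a source $s$, and a sink $t$. For each $v\in U$ add an arc $(v,t)$ of capacity 1.
2. For each $a\in F(U)$ add a path of new arcs, each of capacity $z_a$, from $s$ through the ends of $a$ that lie in $U$. The path is $s\to u\to v$ if $a=(u,v)\in A(U)$, and $s\to v$ if $a=(j,v)$ or $a=(v,i)$.
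3. Find a minimum $(s,t)$-cut $\delta^+(W\cup\{s\})$, where $W\subseteq U$. Return $W$ if $z(F(W))>|W|$. Otherwise answer that no inequality is violated.

**LEMMA 3.3.** *For every $W\subseteq U$, the cut $\delta^+(W\cup\{s\})$ has capacity*

$$|W|+z(F(U))-z(F(W)).$$

*Proof.* The arcs into $t$ contribute $|W|$. The path of an arc $a\in F(U)$ starts in $W\cup\{s\}$, and it stays there if and only if $a\in F(W)$. Otherwise it leaves this set exactly once, since leaving twice takes three arcs, and so it contributes $z_a$. □

*Proof of Theorem 2.3.* By the lemma, the set found in step 3 maximizes $z(F(W))-|W|$ over all $W\subseteq U$. The empty set has value zero and is never returned. Hence (3.2) separates (3.1). For (b), run it on each pair in $R$. For (a), run it on the $n$ pairs $(i,i)$ and keep an inequality of largest violation. The network has $|U|+2$ nodes, which is $n$ in case (b) and $n+1$ in case (a). □

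*Remark 3.4.* Suppose that $z$ is given by its $m$ positive components. With zero arcs omitted and parallel arcs merged, each network has fewer than $m+2n$ arcs and is built with $O(m+n)$ operations. Every capacity is 1 or a sum of components of $z$. With the algorithm of [7], the SECs take $O(n^4)$ arithmetic operations and the PFCs take $O(|R|n^3)$. If $z(A)=n-1$, as in the models of [2], then the SEC of $V$ is tight, so any violated SEC belongs to a proper subset of $V$.

As an illustration, let $U=\{u,v\}$, $z_{ju}=z_{uv}=1$, $z_{vi}=\frac12$, and $z=0$ elsewhere. The paths are $s\to u$ and $s\to u\to v$, of capacity 1, and $s\to v$, of capacity $\frac12$. The sets $W=\emptyset,\{u\},\{v\},\{u,v\}$ give cuts of capacity $\frac52,\frac52,3,2$. The algorithm returns $\{u,v\}$, whose violation is $\frac52-2=\frac12$.

Two further statements of [2, § 3] concern particular networks. Theorem 2.3 does not depend on them. We include them for completeness, with the classical degree argument (cf. [2], [5]).

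*Remark 3.5.* Let $\zeta_v$ be the sum of $z$ over all arcs entering or leaving $v$. If $z\ge0$ and $\zeta_v\le 2$ for all $v$, as under the degree constraints of [2], then one global minimum cut in an undirected graph separates the SECs.

Indeed, form a graph $G$ by turning each arc $a$ into an edge of weight $z_a$ and joining a new node $0$ to each $v\in V$ with weight $2-\zeta_v$. Let $\gamma(S)$ be the weight of the edges with exactly one end in $S$. Every node of $V$ has weighted degree 2, and so

$$\gamma(S)=2|S|-2z(A(S))\qquad\text{for all }S\subseteq V. \tag{3.6}$$

The cuts of $G$ correspond to the nonempty sets $S\subseteq V$, and singletons give $\gamma(S)=2$. Thus an SEC is violated exactly when the minimum cut has weight less than 2, and such a minimum cut gives a most violated SEC.

*Remark 3.7.* Identity (3.6) holds even if some weights are negative, and it gives the cut formula behind [2, Lemma 3.8]. The network used there for a node $k$ arises from $G$ as follows. Halve all weights and direct the edges within $V$ both ways. Direct the edges at $0$ away from $0$ and add a large constant $M$ to their weights. Finally, add an arc $(v,k)$ of capacity $M$ for each $v\in V\setminus\{k\}$.

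Let $k\in S\subseteq V$. Each $v\in V$ contributes $M$ exactly once to the capacity entering $S$: through $(0,v)$ if $v\in S$, and through $(v,k)$ otherwise. That capacity is therefore $nM+|S|-z(A(S))$. It is below $nM+1$ exactly when $S$ defines a violated SEC.

## 4. Relation to earlier proofs

The shortest earlier proofs of Theorem 2.3(a) known to us are those for the forest polytope, which go back to [12] and [13]; see [15, Chap. 51] and [9] for expositions. Like the proof in [2], they proceed in three steps.

1. The graph is treated as undirected, and a degree identity such as (3.6) expresses $|S|-z(A(S))$ through a cut function and node weights.
2. The node weights, which can have either sign, are converted into nonnegative capacities. This is done by a large additive constant or by dividing them between source arcs and sink arcs.
3. A chosen node is forced into $S$ by large capacities or by contraction.

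Part (b) takes a fourth step in [2]. Certain arcs at $i$ and $j$ are deleted, the two nodes are identified, and the PFCs are matched with SECs of the resulting digraph.

Our proof of Theorem 2.3 performs none of these transformations. It minimizes $|W|+z(F(U)\setminus F(W))$, a sum of nonnegative terms, and represents each term by its own arc or path. No terms have to cancel and no signs have to be repaired, which removes steps 1 and 2. The nodes $i$ and $j$ are absent from the network, so they need not be forced or identified, and it does not matter whether they are equal. This removes steps 3 and 4.

Another known way to avoid the degree identity is the selection network of Rhys [14] and Balinski [4]. Baïou and Barahona [3, § 3] use networks of a related kind for hypergraphic matroids. These constructions add nodes for every edge and use infinite capacities, so one must also determine where a minimum cut places the added nodes. They have order $n+m$ nodes and do not give the network sizes of Theorem 2.3.

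The two-arc path itself is not new. It is the network form of the identity

$$1-y_uy_v=(1-y_u)+y_u(1-y_v),$$

which belongs to the standard reduction of quadratic 0–1 minimization with nonpositive quadratic coefficients to minimum cuts; see Hammer [8] and Kolmogorov and Zabih [11]. Closely related networks with one arc per edge are used for densest subgraphs by Hochbaum [10]. Our contribution is to apply this device to the common form (3.1) and to count path by path, which reduces both parts of the theorem to Lemma 3.3.

## 5. Conclusions

For nonnegative points, the SECs and the PFCs are separated by one algorithm, whose correctness rests on a single count. We claim no improvement in asymptotic running time; for faster methods for graphic polymatroids see Gabow [6]. When the degree constraints hold, the undirected computation of Remark 3.5 remains available for the SECs.

## References

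[1] N. ASCHEUER, L. F. ESCUDERO, M. GRÖTSCHEL, AND M. STOER, *On identifying in polynomial time violated subtour elimination and precedence forcing constraints for the sequential ordering problem*, in Integer Programming and Combinatorial Optimization, R. Kannan and W. R. Pulleyblank, eds., University of Waterloo Press, 1990, pp. 19–28.

[2] ———, *A cutting plane approach to the sequential ordering problem (with applications to job scheduling in manufacturing)*, SIAM J. Optim., 3 (1993), pp. 25–42.

[3] M. BAÏOU AND F. BARAHONA, *On some algorithmic aspects of hypergraphic matroids*, arXiv:2111.05699, 2021.

[4] M. L. BALINSKI, *On a selection problem*, Management Sci., 17 (1970), pp. 230–231.

[5] H. CROWDER AND M. W. PADBERG, *Solving large-scale symmetric travelling salesman problems to optimality*, Management Sci., 26 (1980), pp. 495–509.

[6] H. N. GABOW, *Algorithms for graphic polymatroids and parametric $\bar s$-sets*, J. Algorithms, 26 (1998), pp. 48–86.

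[7] A. V. GOLDBERG AND R. E. TARJAN, *A new approach to the maximum-flow problem*, J. Assoc. Comput. Mach., 35 (1988), pp. 921–940.

[8] P. L. HAMMER (IVĂNESCU), *Some network flow problems solved with pseudo-Boolean programming*, Oper. Res., 13 (1965), pp. 388–399.

[9] N. HARVEY, *C&O 355: Mathematical Programming*, Lecture 21, University of Waterloo, Fall 2010.

[10] D. S. HOCHBAUM, *Flow is best, fast and scalable: The incremental parametric cut for maximum density and other ratio subgraph problems*, in Proc. International Conference on Knowledge Discovery and Information Retrieval (KDIR), 2024.

[11] V. KOLMOGOROV AND R. ZABIH, *What energy functions can be minimized via graph cuts?*, IEEE Trans. Pattern Anal. Mach. Intell., 26 (2004), pp. 147–159.

[12] M. W. PADBERG AND L. A. WOLSEY, *Trees and cuts*, Ann. Discrete Math., 17 (1983), pp. 511–517.

[13] J.-C. PICARD AND M. QUEYRANNE, *Selected applications of minimum cuts in networks*, INFOR, 20 (1982), pp. 394–422.

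[14] J. M. W. RHYS, *A selection problem of shared fixed costs and network flows*, Management Sci., 17 (1970), pp. 200–207.

[15] A. SCHRIJVER, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer-Verlag, Berlin, 2003.
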